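# Sharp One-Round Stability Certificates for Federated LQR Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the one-round stability certificate of Rostami, Talebi and Kia for federated model-free LQR can be improved. That certificate declares failure whenever an update leaves a stabilizing Frobenius ball, so it charges for the errors in all $D=n_un$ entries of the gain. Consider a plant with $n$ states, $n_u$ inputs and an input matrix of rank $q$. We first show that if the ball of radius $d$ about a state-feedback gain is stabilizing, then independent $\mathcal N(0,\sigma^2)$ errors in its entries destabilize it with probability at most $n(et^2/2q)^qe^{-t^2/2}$, where $t=d/\sigma\ge\sqrt{2q}$. A bank of lightly damped oscillators shows that the resulting noise threshold is exact, including its constant, as $n\to\infty$ with $q\le n/2$. We then treat the actual two-point estimator, with $S$ rollout pairs and process noise of finite fourth moment. Write the earlier bound as $\varepsilon D$. For $n\ge4$ and $\varepsilon\le1$, the worst-case failure probability is, up to absolute constants,
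$$\min\{1,\ \varepsilon D,\ \varepsilon(\min\{n_u,n\}+\log(nS/\varepsilon))\}.$$
Up to a logarithm, the variance that can be certified for one update thus grows by the factor $\max\{n,n_u\}$, and no larger gain holds for all plants.

## I. Introduction

A server that learns a linear quadratic regulator (LQR) from the rollouts of a fleet must deploy each gain it computes. When the uplink carries only a few scalars per round, the update is noisy, and one bad update can destabilize every client. The server therefore needs to know how much sampling error a gain can absorb.

Rostami, Talebi and Kia [1] answer this question with a one-round certificate. They place a stabilizing Frobenius ball around the current gain and bound the probability of leaving it by Chebyshev's inequality. The certificate determines their sufficient communication budget and their certified step size. They note that it is conservative and propose a Gaussian approximation as a refinement.

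This paper quantifies the conservatism. Its main source is the ball. A perturbation creates an unstable mode only through its action on the real and imaginary parts of one eigenvector, whereas the error of a random-direction estimator is spread over the whole gain. On every plant with many states, such an error can leave the ball by a wide margin and still preserve stability. The difficulty is that the eigenvector depends on the error and may belong to any frequency.

*Related work.* Analyses of LQR policy optimization usually preserve stability by confining each step to a norm ball [2], [3]. This includes recent high-probability guarantees [4] and scalar-communication schemes [1], [5]. A smallest real destabilizing perturbation can be taken to have rank at most two [6], [7]. Together with the operator norm of a Gaussian matrix, this fact certifies stability when $d/\sigma\gtrsim\sqrt n$. We replace $\sqrt n$ by a threshold of order $\sqrt{q+\log n}$ and find its constant.

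That random uncertainty can safely exceed a deterministic stability radius is a basic observation of probabilistic robust control [8]. The closest results we know concern interval matrices [9] and affine polynomial families with spherical uncertainty [10]. Random matrix theory locates the spectrum of certain deformed ensembles in the large-dimension limit [11]. We are not aware of an earlier sharp bound that covers all multi-input plants and assumes only a real stability radius.

Two of our techniques have direct precedents. The Kac–Rice formula is applied to eigenvalue–eigenvector pairs in [12]. Bounding the length of a frequency curve by counting its crossings with random hyperplanes is the idea of [13]. We add a comparison between Kac–Rice intensities at two noise levels, which avoids evaluating either of them.

*Contributions.*

- We prove an explicit bound on the probability that isotropic Gaussian errors destabilize a state-feedback gain (Theorem 1). It depends on the plant only through $n$, $q$ and the radius $d$.
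- We construct plants that attain the threshold of this bound as $n\to\infty$, uniformly over $q\le n/2$ (Theorem 2).
- For the estimator and noise assumption of [1], with $n\ge4$, we determine the worst-case one-round failure probability up to absolute constants (Theorem 3). The lower bound holds even when the rollout counts are variance-optimal.

All results concern the stability of one update. They do not assert that the update lowers the cost.

Section II states the model, Section III treats Gaussian errors, and Section IV treats the two-point estimator. Section V evaluates the Gaussian bound numerically. The remaining proofs are in the Appendix.

## II. One Round of Federated LQR with Scalar Communication

We use the model of [1] and condition throughout on the past. The current gain $K$, the step size $\eta$ and the rollout counts $m_i\ge1$ are therefore fixed. Each of $M$ clients runs
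$$x_{k+1}=Ax_k+Bu_k+w^{(i)}_k,\qquad u_k=-Kx_k,$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^{n_u}$. Put
$$D=n_un,\qquad q=\operatorname{rank}B\ge1,\qquad A_K=A-BK,\qquad \mathcal S=\{K:\rho(A_K)<1\}.$$
We say that $K$ has *margin* $d>0$ if $K+E\in\mathcal S$ for all real $E$ with $\|E\|_F\le d$. The letter $G$ denotes an $n_u\times n$ matrix of independent standard Gaussians. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Assumption 1 (Process noise).** Client $i$ has i.i.d. centered disturbances with covariance $W_i\succeq0$. Disturbances and initial states have finite fourth moments. They are independent of each other, across rollouts and across clients.

*Scalar communication.* For $Q,R\succ0$, a rollout of length $T$ measures
$$\widehat J_i(K)=\frac1T\sum_{k=1}^Tx_k^\top(Q+K^\top RK)x_k .$$
Client $i$ draws $m_i$ independent directions $U_{i,s}$ uniformly from the unit Frobenius sphere. For each direction it uploads the cost difference of two independent rollouts. The server forms
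$$Z_{i,s}=\frac D{2r}\big(\widehat J_i(K+rU_{i,s})-\widehat J_i(K-rU_{i,s})\big)U_{i,s},\qquad
\widehat g=\frac1M\sum_{i=1}^M\frac1{m_i}\sum_{s=1}^{m_i}Z_{i,s},$$
and sets $K^+=K-\eta\widehat g$. The round uses $S=\sum_im_i$ scalars.

*The existing certificate.* Suppose that $K$ has margin $d>r$, and write
$$\bar g=\mathbb E\widehat g,\qquad \Xi=\widehat g-\bar g,\qquad \mathcal V=\mathbb E\|\Xi\|_F^2,\qquad \tau=\frac{d-r}\eta-\|\bar g\|_F .$$
Let $\mathsf F$ be the event that $K^++E\notin\mathcal S$ for some $E$ with $\|E\|_F\le r$. Theorem 2 of [1] states that if $\tau>0$, then
$$\Pr(\mathsf F)\le\Pr(\|\Xi\|_F>\tau)\le\mathcal V/\tau^2. \tag{1}$$

The noise is called *scaled* if $x_0=0$ and $w^{(i)}$ has the law of $\sqrt{\alpha_i}\,w^{(0)}$ for a common process $w^{(0)}$. In that case, counts $m_i\propto\alpha_i$ minimize $\mathcal V$ for a given $S$ [1, Theorem 1 and Proposition 3].

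**Problem 1.** Determine the best bound on $\Pr(\mathsf F)$ in terms of $\mathcal V/\tau^2$, the dimensions and the counts. Determine also how large an isotropic Gaussian error every gain with margin $d$ can tolerate.

## III. Stability under Gaussian Errors

**Theorem 1 (Gaussian certificate).** *Let $K$ have margin $d$, and let $t=d/\sigma\ge\sqrt{2q}$. Then*
$$\Pr(K+\sigma G\notin\mathcal S)\le n\Big(\frac{et^2}{2q}\Big)^qe^{-t^2/2}. \tag{2}$$

The probability of leaving the ball is $\Pr(\chi^2_D>t^2)$. The right side of (2) is instead $n$ times the Chernoff bound for $\Pr(\chi^2_{2q}>t^2)$. No assumption is made on damping, eigenvector conditioning or the $H_\infty$ norm.

For $n\ge2$, let $t_\star>\sqrt{2q}$ be the value of $t$ at which the right side of (2) equals one. With $\mathcal I(x)=x-1-\log x$, it solves
$$q\,\mathcal I(t_\star^2/2q)=\log n .$$
Since $x/2-\log2\le\mathcal I(x)\le x$ for $x\ge1$,
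$$q+\log n\le t_\star^2\le4(q+\log n). \tag{3}$$
Moreover, $t_\star\sim\sqrt{2\log n}$ when $q=o(\log n)$, and $t_\star\sim\sqrt{2q}$ when $\log n=o(q)$. The next result shows that $t_\star$ is the exact threshold in both regimes and between them.

**Theorem 2 (Exact threshold).** *Let $1\le q\le n/2$. Let $p^\star(t)$ be the supremum of $\Pr(K+(d/t)G\notin\mathcal S)$ over all plants with $n$ states and $\operatorname{rank}B=q$, all $d>0$, and all gains with margin $d$. For every $t>0$,*
$$p^\star(t)\ge1-e^{-\lfloor n/2q\rfloor\mu(t)},\qquad
\mu(t)=\frac1{2\pi}\int_{\operatorname{Re}z>t}\Pr(\chi_{2q}^2>|z|^2)\,\mathrm d^2z. \tag{4}$$
*For each fixed $\gamma\in(0,1)$, as $n\to\infty$ and uniformly in $q\le n/2$,*
$$p^\star\big((1+\gamma)t_\star\big)\to0,\qquad p^\star\big((1-\gamma)t_\star\big)\to1 .$$

The extremal plant has $\lfloor n/2q\rfloor$ distinct resonant frequencies, with $q$ lightly damped oscillators at each. Every frequency responds to its own $q\times2q$ block of the error, which acts on it as a complex Gaussian $q\times q$ matrix.

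**Remark 1 (Gaussian model of the update).** Suppose that $\Xi$ is modeled as an isotropic Gaussian, and put $\varepsilon=\mathcal V/(D\tau^2)$. The gain $K-\eta\bar g$ has margin $\eta\tau$. For $\varepsilon\le1/(2q)$, the bound (2) therefore applies to $K^+$ with $t^2=1/\varepsilon$. In this model, stability is certified for $\varepsilon$ up to order $1/(q+\log n)$, whereas (1) is vacuous beyond $\varepsilon=1/D$.

## IV. Stability under the Two-Point Estimator

The actual sampling error is not Gaussian, and each cost difference depends on its own direction. We handle both features through a large convex subset of $\mathcal S$.

### A. A Convex Stabilizing Set

Let $H(z)=(zI-A_K)^{-1}B$. Let $V_\omega\subset\mathbb R^n$ be the column space of $[\operatorname{Re}H(e^{\mathrm i\omega}),\ \operatorname{Im}H(e^{\mathrm i\omega})]$, and let $P$ be the orthogonal projector onto the row space of $B$. Define the seminorm
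$$\|\Delta\|_\diamond=\sup_\Pi\|P\Delta\Pi\|_F\le\|\Delta\|_F ,$$
where $\Pi$ ranges over the orthogonal projectors of rank at most two whose range lies in some $V_\omega$.

**Lemma 1 (Same margin).** *If $K$ has margin $d$ and $\|\Delta\|_\diamond\le d$, then $K+\Delta\in\mathcal S$.*

*Proof.* Suppose not. By continuity, $A_K-sB\Delta$ has an eigenvalue $e^{\mathrm i\omega}$ for some $s\in(0,1]$. Its eigenvector satisfies $y=-sH(e^{\mathrm i\omega})\Delta y$, so $\operatorname{Re}y$ and $\operatorname{Im}y$ lie in $V_\omega$. Let $\Pi$ project onto their span, and put $E=sP\Delta\Pi$. Then $BEy=sB\Delta y$, so $K+E\notin\mathcal S$. But $\|E\|_F\le d$, a contradiction. ∎

This is the rank-two reduction of [6], [7]. Its value here comes from the fact that the subspaces $V_\omega$ trace a short curve, which gives the next lemma.

**Lemma 2 (Small Gaussian width).** $\mathbb E\|G\|_\diamond^2\le C(q+\log n)$.

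The last ingredient transfers this Gaussian estimate to random-direction estimators.

**Lemma 3 (Chebyshev's inequality for random directions).** *Let $D\ge2$, and let $\|\cdot\|_\diamond\le\|\cdot\|_F$ be any seminorm. Let $(a_j,U_j)$, $j\le S$, be independent pairs. Here $U_j$ is uniform on the unit sphere, and $a_j$ is a real square-integrable variable that may depend arbitrarily on $U_j$. Suppose that $\Xi=\sum_j(a_jU_j-\mathbb E[a_jU_j])$ satisfies $\mathbb E\|\Xi\|_F^2\le\varepsilon D\tau^2$, with $\tau>0$ and $0<\varepsilon\le1$. Then*
$$\Pr(\|\Xi\|_\diamond>\tau)\le C\varepsilon\big(\mathbb E\|G\|_\diamond^2+\log(eS/\varepsilon)\big).$$

### B. The Worst-Case Failure Probability

Fix $n$, $n_u$ and the counts $m_1,\dots,m_M$. An *instance* consists of $A,B,Q,R,T,r,\eta$, noise satisfying Assumption 1, and a gain $K$ with margin $d>r$. Let $P^\star(\varepsilon)$ be the supremum of $\Pr(\mathsf F)$ over the instances with $\tau>0$ and $\mathcal V\le\varepsilon D\tau^2$. The certificate (1) says that $P^\star(\varepsilon)\le\varepsilon D$.

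**Theorem 3 (Sharp one-round stability).** *Let $0<\varepsilon\le1$ and $\bar q=\min\{n_u,n\}$.*

*(i) Every instance with $\tau>0$ and $\mathcal V\le\varepsilon D\tau^2$ satisfies*
$$\Pr(\mathsf F)\le C\varepsilon\big(q+\log(nS/\varepsilon)\big).$$

*(ii) If $n\ge4$, then*
$$c\le\frac{P^\star(\varepsilon)}{\min\{1,\ \varepsilon D,\ \varepsilon(\bar q+\log(nS/\varepsilon))\}}\le C .$$
*The lower bound already holds for scaled noise under which the given counts are variance-optimal.*

*(iii) If $n\ge4$, the supremum restricted to scaled Gaussian noise is at least $c\min\{1,\varepsilon D,\varepsilon\log(eS/\varepsilon)\}$.*

The terms $\bar q$ and $\log n$ come from the plants of Theorem 2. The term $\log(S/\varepsilon)$ has a different cause: a resonance can make the cost difference large precisely when the sampled direction is unusually well aligned with a destabilizing one.

**Corollary 1 (Optimal certificate).** *For $\delta\in(0,1)$, put*
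$$\Lambda=\max\Big\{1,\ \frac{cD}{\bar q+\log(nS/\delta)}\Big\}.$$
*If $\tau>0$ and $\mathcal V\le\Lambda\delta\tau^2$, then $\Pr(\mathsf F)\le\delta$. For $n\ge4$ and $\delta\le c$, this implication fails on some instance when $\Lambda$ is replaced by $C\Lambda$.*

The certificate of [1] is the case $\Lambda=1$. Without any change to the algorithm, the largest certified step size becomes
$$\eta^{\max}=\frac{d-r}{\|\bar g\|_F+\sqrt{\mathcal V/(\Lambda\delta)}} .$$
Rollout allocation lowers $\mathcal V$, while $\Lambda$ raises the admissible value of $\mathcal V$, so the two gains multiply. Computing $\Lambda$ requires no knowledge of the plant beyond its dimensions.

**Remark 2 (Limits of the Gaussian approximation).** By Theorem 3(iii), no plant-independent bound on $\Pr(\mathsf F)$ can decay faster than linearly in $\mathcal V/\tau^2$ when $n\ge4$, even for Gaussian process noise. The central-limit approximation in [1, Remark 2] therefore cannot be uniform over instances, however large $S$ is.

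## V. Numerical Results

The constants in Theorem 3 are not optimized, so we evaluate only the explicit bounds of Section III. The table gives the value of $t^2=d^2/\sigma^2$ that each argument needs to certify a failure probability of $1\%$ under isotropic Gaussian errors, with $q=n_u$. The entries are evaluations of formulas, not simulations.

| $(n,n_u)$ | Chebyshev on the ball | Exact $\chi^2_D$ quantile of the ball | Theorem 1 |
|---|---|---|---|
| $(4,4)$ | 1,600 | 32.0 | 30.8 |
| $(100,2)$ | 20,000 | 249.4 | 30.6 |
| $(1000,10)$ | 1,000,000 | 10,332 | 67.3 |

At the dimensions simulated in [1], shown in the first row, Theorem 1 gains little over the exact probability of the ball. In the last row it admits about 150 times more variance.

For $q=2$, formula (4) gives $\mu(t)=2\Pr(\mathcal N(0,1)>t)+te^{-t^2/2}/\sqrt{8\pi}$. With $n=100$ this yields $p^\star(3.9)>1\%$. No certificate valid for all plants can therefore lower the entry $30.6$ to $15.2$.

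## VI. Conclusion

The Frobenius-ball certificate overstates the risk of one random update by roughly the larger dimension of the gain matrix, up to a logarithm. For isotropic Gaussian errors, the worst-case noise threshold is asymptotically $d/t_\star$ when $q\le n/2$. For the two-point estimator with $n\ge4$, the admissible variance grows by the factor $\Lambda$, which is optimal up to a constant for small failure probabilities.

A gain that remains stabilizing far outside the ball may have a much higher cost. Our results therefore do not improve the convergence floor of [1]. Whether learning recovers from such steps over many rounds remains open.

## Appendix: Proofs

We use three published results.

**(R1) Kac–Rice formula** [14, Theorem 6.2, Propositions 6.5 and 6.11]. Let $F$ be a Gaussian field with smooth paths from an open set $\Theta\subset\mathbb R^a$ to $\mathbb R^b$. Suppose that each $F(\theta)$ is nondegenerate, with density $p_\theta$. If $a<b$, then $F$ almost surely has no zero. If $a=b$, then almost surely all zeros are regular, and their expected number is
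$$\int_\Theta p_\theta(0)\,\mathbb E\big[\,|\det F'(\theta)|\ \big|\ F(\theta)=0\big]\,\mathrm d\theta .$$

**(R2) Ginibre ensemble** [15, Sections 4.3 and 4.5]. Let a complex $q\times q$ matrix have entries whose real and imaginary parts are independent standard Gaussians. The number of its eigenvalues in a Borel set $\Omega$ is distributed as a sum of independent Bernoulli variables. Its mean is
$$\frac1{2\pi}\int_\Omega e^{-|z|^2/2}\sum_{j<q}\frac{(|z|^2/2)^j}{j!}\,\mathrm d^2z=\frac1{2\pi}\int_\Omega\Pr(\chi^2_{2q}>|z|^2)\,\mathrm d^2z .$$

**(R3) Gaussian transport inequality** [16]. A law with relative entropy $h$ with respect to the standard Gaussian can be coupled with the standard Gaussian at mean squared distance at most $2h$.

We also use symmetrization, the contraction principle, Gaussian concentration, and the bound $\sqrt a+\sqrt b$ on the mean operator norm of an $a\times b$ standard Gaussian matrix [17].

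Let the columns of $O$ be an orthonormal basis of the row space of $B$. Replacing $B$ by $BO$ and $G$ by $O^\top G$, with $A_K$ fixed, preserves the perturbed closed loop, the margin and the seminorm. In the proofs of Theorem 1 and Lemma 2 we therefore assume $n_u=q$.

### Proof of Theorem 1

*Eigenvalues as zeros.* Put $\Delta=\sigma G$ and
$$\rho_0=\max_{\|E\|_F\le d}\rho(A_K-BE)<1 .$$
A number $z$ with $|z|>\rho_0$ is an eigenvalue of $A_K-B\Delta$ if and only if $x+\Delta H(z)x=0$ for some $x\ne0$. The corresponding eigenvector is $y=H(z)x$.

For $\theta=(z,\xi)$, set $x=(1,\xi)$, $y=H(z)x$ and $F(\theta)=x+\Delta y$. Consider $F$ on the two open sets
$$\begin{aligned}
\Theta_1&=\{\theta\in\mathbb R^q:|z|>\rho_0\},\\
\Theta_2&=\{\theta\in\mathbb C^q:|z|>\rho_0,\ z\notin\mathbb R,\ \operatorname{Re}y\text{ and }\operatorname{Im}y\text{ linearly independent}\}.
\end{aligned}$$
On $\Theta_\beta$, $\beta\in\{1,2\}$, the field has $\beta q$ real parameters and $\beta q$ real components. It is nondegenerate on $\Theta_1$ because $B$ is injective, so $y\ne0$. It is nondegenerate on $\Theta_2$ by the definition of that set.

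A real eigenvalue of a real matrix has a real eigenvector. An eigenvector of a nonreal eigenvalue has linearly independent real and imaginary parts. Every unstable eigenvalue therefore gives a zero in $\Theta_1$ or $\Theta_2$, unless its vector $x$ has $x_1=0$. Normalize such an exceptional solution by $x_j=1$ for some $j>1$. It is then a zero of a nondegenerate field with fewer parameters than components, so by (R1) it almost surely does not exist.

Let $N_\sigma$ be the total number of zeros in $\Theta_1$ and $\Theta_2$. Almost surely they are regular, hence isolated. Since $F$ is affine in $\xi$, each eigenvalue gives at most one isolated zero. Thus, for every $\sigma>0$,
$$\Pr(K+\sigma G\notin\mathcal S)\le\mathbb EN_\sigma\le n. \tag{5}$$

*The intensity.* Fix $\theta\in\Theta_\beta$. Let $\Pi$ project onto the span of $\operatorname{Re}y$ and $\operatorname{Im}y$, which has dimension $\beta$. Let $E_\theta=E_\theta\Pi$ be the real minimum-norm solution of $Ey=-x$. The matrix $A_K-BE_\theta$ has the eigenvalue $z$, so the definition of $\rho_0$ gives
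$$\|E_\theta\|_F>d. \tag{6}$$

The vector $F(\theta)$ is an invertible linear function of $\Delta\Pi-E_\theta$. Conditionally on $F(\theta)=0$, the matrix $\Delta$ has the law of $E_\theta+\sigma G(I-\Pi)$. The integrand in (R1) is therefore
$$\nu_\sigma(\theta)=c_\theta\,\sigma^{-\beta q}\,e^{-\|E_\theta\|_F^2/2\sigma^2}\ \mathbb E\big|\mathcal J_\theta\big(E_\theta+\sigma G(I-\Pi)\big)\big|^\beta. \tag{7}$$
Here $c_\theta$ does not depend on $\sigma$, and $\mathcal J_\theta(\Delta)$ is the determinant of the $q\times q$ derivative of $F$ over $\mathbb R$ or $\mathbb C$. For $\beta=2$ we used that $F$ is holomorphic, so its real Jacobian is $|\mathcal J_\theta|^2$.

*Comparison of two noise levels.* Row $i$ of the derivative is an affine function of row $i$ of $\Delta$ alone. Hence $\mathcal J_\theta$ is affine in each row separately.

For $\sigma_1\ge\sigma$, represent $\sigma_1G$ in law as $\sigma G+\sqrt{\sigma_1^2-\sigma^2}\,G'$, with $G'$ an independent copy of $G$. The rows of $G'(I-\Pi)$ are independent and centered. Averaging over $G'$ thus turns the determinant at level $\sigma_1$ into the determinant at level $\sigma$. By Jensen's inequality, the expectation in (7) is nondecreasing in $\sigma$. Together with (6), this gives
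$$\nu_\sigma(\theta)\le\Big(\frac{\sigma_1}\sigma\Big)^{2q}\exp\Big(-\frac{d^2}{2\sigma^2}+\frac{d^2}{2\sigma_1^2}\Big)\,\nu_{\sigma_1}(\theta).$$
Take $\sigma_1=d/\sqrt{2q}$ and integrate over $\Theta_1$ and $\Theta_2$. The left inequality in (5) at level $\sigma$ and the right inequality at level $\sigma_1$ give (2). ∎

### Proof of Theorem 2

*The plant.* Let $L=\lfloor n/2q\rfloor$ and choose distinct $\varphi_1,\dots,\varphi_L\in(0,\pi)$. For small $h>0$, put
$$O_l=\begin{bmatrix}\cos\varphi_l\,I_q&-\sin\varphi_l\,I_q\\ \sin\varphi_l\,I_q&\cos\varphi_l\,I_q\end{bmatrix},\qquad
A^h=(1-h)\operatorname{diag}(O_1,\dots,O_L,0).$$
Let the $l$th block of $B^h$ be $2hO_l[I_q\ \ 0]^\top$, and let its remaining rows vanish. Take $K=0$. Write
$$\Delta=[X_1\ Y_1\ \cdots\ X_L\ Y_L\ \ *],\qquad \Phi_l=X_l-\mathrm iY_l ,$$
with $q\times q$ blocks $X_l,Y_l$.

The matrix $A^0$ is normal. An orthonormal basis of its eigenspace for $e^{\mathrm i\varphi_l}$ is given by the columns of $V=2^{-1/2}[I_q\ \ {-\mathrm i}I_q]^\top$, placed in block $l$. Direct multiplication gives
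$$V^*(A^h-B^h\Delta)V=e^{\mathrm i\varphi_l}\big(I-h(I+\Phi_l)\big).$$
By first-order perturbation of a semisimple eigenvalue [18, Section II.2], the closed-loop eigenvalues near $e^{\mathrm i\varphi_l}$ are those of this matrix up to $o(h)$. The eigenvalues near $e^{-\mathrm i\varphi_l}$ are their conjugates, and all others are near zero. Hence, uniformly over bounded $\Delta$,
$$\rho(A^h-B^h\Delta)=1+h\big(\mathfrak a(\Delta)-1\big)+o(h),\qquad
\mathfrak a(\Delta)=\max_l\max_{\zeta\in\operatorname{spec}(-\Phi_l)}\operatorname{Re}\zeta. \tag{8}$$

The function $\mathfrak a$ is positively homogeneous, and $\mathfrak a(\Delta)\le\|\Delta\|_F$. Every $d<1$ is therefore a margin for small $h$. Fatou's lemma gives $p^\star(t)\ge\Pr(\mathfrak a(G)>t/d)$, and letting $d\uparrow1$ gives $p^\star(t)\ge\Pr(\mathfrak a(G)>t)$.

For $\Delta=G$, the matrices $-\Phi_l$ are independent and distributed as in (R2). Each of them has no eigenvalue in $\{\operatorname{Re}z>t\}$ with probability at most $e^{-\mu(t)}$. Therefore
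$$\Pr(\mathfrak a(G)>t)\ge1-e^{-L\mu(t)}, \tag{9}$$
which proves (4).

*The threshold.* Put $x_\star=t_\star^2/2q$. The function $\mathcal I(x)/x$ has derivative $x^{-2}\log x$, so it increases on $[1,\infty)$. With $\theta=(1+\gamma)^2$, Theorem 1 gives
$$p^\star((1+\gamma)t_\star)\le ne^{-q\mathcal I(\theta x_\star)}\le n^{1-\theta}\to0 .$$

Now take $\theta=(1-\gamma/2)^2$. The half-plane $\operatorname{Re}z>(1-\gamma)t_\star$ meets the disk $|z|^2\le\theta t_\star^2$ in an area proportional to $t_\star^2$. Since $Lt_\star^2\ge n/2$,
$$L\mu((1-\gamma)t_\star)\ge c_\gamma\,n\Pr(\chi^2_{2q}>2u),\qquad u=q\theta x_\star. \tag{10}$$

If $u\le q$, the probability in (10) is at least $\inf_q\Pr(\chi^2_{2q}>2q)>0$. If $u>q$, the bound $q!\le e\sqrt q\,(q/e)^q$ gives
$$\Pr(\chi^2_{2q}>2u)\ge\frac{e^{-u}u^{q-1}}{(q-1)!}\ge\frac{e^{-q\mathcal I(\theta x_\star)}}{eu}\ge\frac{n^{-\theta}}{eu}.$$
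In this case $x_\star>1/\theta$, so $u\le x_\star\log n/\mathcal I(x_\star)\le C_\gamma\log n$. In both cases the right side of (10) tends to infinity, uniformly in $q$. ∎

### Proof of Lemma 2

Let $\Pi_\omega$ project onto $V_\omega$. Then $\|G\|_\diamond\le\sqrt2\sup_\omega\|G\Pi_\omega\|_2$.

Multiplying $H(e^{\mathrm i\omega})$ by a nonzero complex scalar does not change $V_\omega$. Hence $V_\omega$ is spanned by the real and imaginary parts of the columns of $\operatorname{adj}(e^{\mathrm i\omega}I-A_K)B$. These $2q$ vectors are trigonometric polynomials of degree less than $n$.

Let $q_1=\max_\omega\dim V_\omega$. Choose $q_1$ of the vectors whose exterior product $v(\omega)$ is not identically zero. They span $V_\omega$ on the cofinite set $\Omega\subset[0,2\pi)$ where $v\ne0$. Every vector in any $V_\omega$ is a limit of vectors in $V_{\omega'}$ with $\omega'\in\Omega$, so we may restrict the supremum to $\Omega$.

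Take $\omega_0<\dots<\omega_J$ in $\Omega$, and let $\vartheta_j$ be the angle between $v(\omega_{j-1})$ and $v(\omega_j)$. For a standard Gaussian vector $g$, the function $\langle g,v(\omega)\rangle$ has opposite signs at these two points with probability $\vartheta_j/\pi$. It is almost surely a nonzero trigonometric polynomial of degree at most $2qn$, so it has at most $4qn$ zeros. Thus $\sum_j\vartheta_j\le4\pi qn$.

The number $|\cos\vartheta_j|$ is the product of the cosines of the principal angles between the two subspaces. The distance $\|\Pi_{\omega_j}-\Pi_{\omega_{j-1}}\|_2$ is the sine of the largest principal angle, so it is at most $\vartheta_j$. A $2^{-j}$-separated subset of $\{\Pi_\omega:\omega\in\Omega\}$ therefore has at most $14qn2^j$ elements for $j\ge0$. A maximal such subset is a $2^{-j}$-net.

Expand $\Pi_\omega$ as a telescoping series along these nets. The $j$th term $Y$ has rank at most $4q$ and norm at most $3\cdot2^{-j}$, and it takes at most $(14qn2^j)^2$ values. The variable $\|GY\|_2$ has mean at most $3\sqrt q\,\|Y\|_2$ and is $\|Y\|_2$-Lipschitz in $G$. By Gaussian concentration and a union bound, its maximum over the possible $Y$ has $L^2$ norm at most
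$$C2^{-j}\sqrt{q+\log(14qn2^j)} .$$
Summing over $j\ge0$ proves the lemma. ∎

### Proof of Lemma 3

Put $w^2=\mathbb E\|G\|_\diamond^2$. By Cauchy–Schwarz, $\|\mathbb E[a_jU_j]\|_F^2\le\mathbb Ea_j^2/D$. Hence $\sum_j\mathbb Ea_j^2\le2\varepsilon D\tau^2$.

Introduce further independent $\chi_D$ variables $R_j$, so that $G_j=R_jU_j$ is standard Gaussian. Put $\xi_j=a_j/(\tau\,\mathbb ER_j)$. Since $(\mathbb ER_j)^2\ge D-1\ge D/2$,
$$\sum_j\mathbb E\xi_j^2\le4\varepsilon,\qquad a_jU_j/\tau=\mathbb E[\xi_jG_j\mid a_j,U_j].$$

Conditioned on an event of probability $p$, the law of $G_j$ has density at most $1/p$ with respect to the standard Gaussian. By (R3), on that event it can be coupled with a standard Gaussian at mean squared distance at most $2\log(1/p)$. We will combine this with the elementary inequality
$$p\log(1/p)\le p\log(1/u)+u\qquad(u>0). \tag{11}$$

Write $\Xi/\tau=\Xi'+\Xi''$, where the two centered sums contain the contributions with $|\xi_j|\le1$ and $|\xi_j|>1$, respectively.

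*Large coefficients.* Let $p_j=\Pr(|\xi_j|>1)$, so that $\sum_jp_j\le4\varepsilon$. Jensen's inequality, the bound $2ab\le a^2+b^2$ and the coupling give
$$\mathbb E\|\Xi''\|_\diamond\le2\sum_j\mathbb E\big[|\xi_j|\,\|G_j\|_\diamond\,;\,|\xi_j|>1\big]\le4\varepsilon+\sum_jp_j\big(2w^2+4\log(1/p_j)\big).$$
By (11) with $u=\varepsilon/S$, this is at most $C\varepsilon(w^2+\log(eS/\varepsilon))$.

*Small coefficients.* Put $s=\sqrt{\varepsilon/S}$. Let $\ell_j$ be the least nonnegative integer for which $b_j=2^{\ell_j}s$ is at least $|\xi_j|\mathbf 1_{\{|\xi_j|\le1\}}$. Then $\ell_j\le\log_2(2/s)$ and $\sum_j\mathbb Eb_j^2\le17\varepsilon$. With independent random signs $\varsigma_j$, symmetrization, Jensen's inequality and contraction give
$$\mathbb E\|\Xi'\|_\diamond^2\le4\,\mathbb E\Big\|\sum_j\varsigma_jb_jG_j\Big\|_\diamond^2 .$$

Apply the coupling on each event $\{\ell_j=\ell\}$, of probability $p_{j\ell}$, independently over $j$. This produces independent standard Gaussians $G_j'$ that are independent of all the $\ell_j$. Consequently,
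$$\mathbb E\Big\|\sum_j\varsigma_jb_jG'_j\Big\|_\diamond^2=w^2\sum_j\mathbb Eb_j^2\le17\varepsilon w^2 .$$
For the remainder, use the Frobenius norm and (11) with $u=8^{-\ell}$:
$$\mathbb E\Big\|\sum_j\varsigma_jb_j(G_j-G_j')\Big\|_F^2
\le2\sum_{j,\ell}4^\ell s^2p_{j\ell}\log\frac1{p_{j\ell}}
\le2\log8\sum_j\mathbb E[\ell_jb_j^2]+4Ss^2 .$$
The last expression is at most $C\varepsilon\log(eS/\varepsilon)$. Markov's inequality for the events $\|\Xi'\|_\diamond>1/2$ and $\|\Xi''\|_\diamond>1/2$ completes the proof. ∎

### Proof of Theorem 3

*Upper bounds.* If $\|\Xi\|_\diamond\le\tau$ and $\|E\|_F\le r$, then
$$\|K^++E-K\|_\diamond\le\eta\|\bar g\|_F+\eta\tau+r=d .$$
Lemma 1 thus gives $\mathsf F\subset\{\|\Xi\|_\diamond>\tau\}$. Lemmas 2 and 3 prove (i) for $D\ge2$, and (1) covers $D=1$. Part (i) and (1) together give the upper bound in (ii).

*A limiting principle.* Both lower bounds use $K=0$, $x_0=0$, $\eta=1$ and scaled noise with $\alpha_i\propto m_i$. Consider a sequence of instances along which $d-r$ converges, $\widehat g$ converges in $L^2$, and the closed-loop matrix at $K^+$ converges in probability up to similarity. Then $\mathcal V$ and $\tau$ converge. Moreover, $\liminf\Pr(\mathsf F)$ is at least the probability that the limiting spectral radius exceeds one. It therefore suffices to exhibit a limit with $\tau>0$ and $\mathcal V<\varepsilon D\tau^2$.

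*Step 1: the term $\bar q+\log n$.* Use the plant from the proof of Theorem 2 with $n-1$ states and rank
$$q'=\min\{n_u,\lfloor(n-1)/2\rfloor\}\ge\bar q/4 .$$
Pad $A$ and $B$ with zeros to the required dimensions, so that $Ae_n=0$. Let $t_\star$ correspond to the pair $(n-1,q')$.

There is an absolute $c_0>0$ with $\Pr(\mathfrak a(G)>c_0t_\star)\ge2/5$. For large $n$ this follows from (9) and (10). For the finitely many remaining pairs $(n,q')$, it follows from $\Pr(\mathfrak a(G)>0)\ge\Pr(\operatorname{Tr}X_1<0)=1/2$.

Also $\Pr(\|G\|_F>2\sqrt D)\le1/4$. With $b=2\sqrt D/(c_0t_\star)$, a uniform direction $U$ therefore satisfies $\Pr(\mathfrak a(bU)>1)\ge3/20$. By (8), we can fix $h$ so small that $d=1/2$ is a margin and
$$\Pr\big(\rho(A-bBU)>1\big)\ge1/8 .$$

Fix any $T$, and let $Q$ and $R$ be identity matrices. Put
$$\lambda=\min\Big\{\frac12,\frac{\varepsilon D}{5b^2}\Big\},\qquad
w_k^{(i)}=\sqrt{r\alpha_i}\,\zeta_ke_n,\qquad \alpha_i=\frac{2TMm_ib}D ,$$
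where $\zeta_k$ is symmetric on $\{0,\pm1\}$ with $\Pr(\zeta_k\ne0)=\lambda/(2TS)$.

Let $N_j^\pm$ count the nonzero disturbances in the two rollouts of pair $j$. Since $Ae_n=0$, the corresponding costs divided by $r$ converge uniformly to $\alpha_iN_j^\pm/T$ as $r\to0$. Hence
$$\widehat g\to b\sum_{j=1}^S(N_j^+-N_j^-)U_j .$$
The limit has mean zero, $\tau=1/2$ and $\mathcal V\le b^2\lambda<\varepsilon D\tau^2$.

Exactly one of the $2TS$ disturbances is nonzero with probability at least $\lambda(1-\lambda)\ge\lambda/2$. On that event, the limiting $K^+$ has the law of $bU$. By (3),
$$P^\star(\varepsilon)\ge\lambda/16\ge c\min\{1,\varepsilon(\bar q+\log n)\}. \tag{12}$$

*Step 2: a resonant plant with Gaussian noise.* Put
$$\ell=\min\{D,\log(eS/\varepsilon)\}\ge1,\qquad s_0=\tfrac14\sqrt{\ell/D},\qquad r=\tfrac14,\qquad d=1 .$$
A width $h\in(0,s_0/4]$ will be chosen in Step 3. For $\gamma\in(0,1)$ and independent standard Gaussians $g_k$, consider
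$$\begin{aligned}
y_{k+1}&=-rs_0\,y_k-(1-rh)\,y_{k-1}+z_k+(u_k)_1,\\
z_{k+1}&=-\gamma z_{k-1}+\sqrt{\alpha_i(1-\gamma^2)}\,g_k .
\end{aligned}$$
Realize this system with the state $(y_k,\kappa y_{k-1},\kappa z_k,\kappa z_{k-1})$, where $\kappa>0$. Append $n-4$ states with zero dynamics, zero input and zero noise. Take $Q=I$ and $R=\kappa I$.

As $\kappa\to0$, the stage cost tends to $y_k^2$, and a gain $\Delta$ acts only through $\Delta_{11}$. In unscaled coordinates the closed-loop matrix converges. Its limiting characteristic polynomial is $z^{n-4}(z^2+\gamma)\chi(z)$, where
$$\chi(z)=z^2+(rs_0+\Delta_{11})z+1-rh .$$
The polynomial $\chi$ is Schur stable when $|\Delta_{11}|\le1$, so $d=1$ is a margin for small $\kappa$. It has a root outside the closed unit disk when $\Delta_{11}>2$.

Now let $\kappa\to0$, then $T\to\infty$, then $\gamma\to1$. In the second limit, the measured cost converges in $L^2$ to the stationary variance of $y_k$, uniformly over the queried gains. The stationary process $z_k$ has variance $\alpha_i$, and in the third limit its spectrum concentrates at the frequencies $\pm\pi/2$. Thus, with $s=U_{11}$,
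$$\widehat J_i(rU)\to\frac{\alpha_i}{|\chi(\mathrm i)|^2}=\frac{\alpha_i}{r^2\big((s_0+s)^2+h^2\big)}\qquad\text{in }L^2 .$$
With $\alpha_i=12r^3h^2Mm_i/(Ds_0)$ and $s_j=(U_j)_{11}$, the limiting update is
$$K^+=\frac6{s_0}\sum_{j=1}^S\psi(s_j)U_j,\qquad
\psi(s)=\frac{h^2}{(s_0-s)^2+h^2}-\frac{h^2}{(s_0+s)^2+h^2}.$$

Let $\phi(s)=h^2/((s_0-|s|)^2+h^2)$. Then
$$|\psi|\le\phi\le1,\qquad0\le s\psi(s)\le4s_0\,\phi(s). \tag{13}$$
In particular, every pair contributes a nonnegative amount to $K^+_{11}$. If $|s_j-s_0|\le h$, then
$$s_j\psi(s_j)\ge\tfrac34s_0\big(\tfrac12-\tfrac1{50}\big)>s_0/3 .$$
One such pair therefore forces $K^+_{11}>2$ and destabilizes the gain.

*Step 3: choice of the width.* The density of $s$ is $f(s)=f(0)(1-s^2)^{(D-3)/2}$, with $f(0)\ge c\sqrt D$. Put $a=s_0/(4\ell)$. On $|s-s_0|\le a$ we have $|(\log f)'|\le2Ds_0$, so $f$ stays within a factor $2$ of $f(s_0)$ there. Furthermore, $f(s_0)\ge f(0)e^{-Ds_0^2}$, and $f$ decreases on $[0,1]$. Hence $p_0=af(s_0)$ satisfies
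$$c\,\ell^{-1/2}e^{-\ell/16}\le p_0\le1 .$$

For a small absolute constant $c_1>0$, set
$$p=c_1\min\{1,\varepsilon\ell\}/S,\qquad h=p/f(s_0).$$
Then $p\le c_1\ell e^{1-\ell}\le p_0^2$. Since $h/a=p/p_0$, it follows that $h\le a\le s_0/4$ and $(h/a)^2\le p$. Splitting according to whether $|s|$ lies within $a$ of $s_0$ gives
$$\mathbb E\phi(s)\le4\pi hf(s_0)+(h/a)^2\le14p .$$

By symmetry, only the $(1,1)$ entry of $\mathbb EK^+$ is nonzero. By (13), for small $c_1$,
$$\|\bar g\|_F\le336\,Sp\le\tfrac14,\qquad
\mathcal V\le\frac{504\,Sp}{s_0^2}\le Cc_1\varepsilon D<\frac{\varepsilon D}4 .$$
Thus $\tau\ge1/2$ and $\mathcal V<\varepsilon D\tau^2$.

Each pair has $|s_j-s_0|\le h$ with probability at least $hf(s_0)=p$. The failure probability is therefore at least
$$1-(1-p)^S\ge c\min\{1,\varepsilon\ell\}.$$
This proves (iii). Combined with (12), it proves the lower bound in (ii), because
$$\min\{D,\ \bar q+\log(nS/\varepsilon)\}\le\bar q+\log n+\ell .\qquad∎$$

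### Proof of Corollary 1

Put $\ell=\bar q+\log(nS/\delta)\ge1$. The case $\Lambda=1$ is (1). For $\varepsilon=u\delta/\ell$ with $u\le1$, Theorem 3(i) gives
$$\Pr(\mathsf F)\le Cu\big(2+\log(1/u)\big)\delta .$$
This is at most $\delta$ for a small absolute constant $u$, which proves the first claim.

For the converse, take $\varepsilon=u\delta/\min\{D,\ell\}$ with $u\ge1$ and $\delta\le1/u$. Then
$$\bar q+\log(nS/\varepsilon)\ge\max\{1,\ell-\log u\}\ge\frac{\ell}{1+\log u}.$$
Theorem 3(ii) gives $P^\star(\varepsilon)\ge c\min\{1,u\delta/(1+\log u)\}$. This exceeds $\delta$ when $u$ is a large absolute constant and $\delta$ is below a small one. Finally, $\varepsilon D=u\delta\max\{1,D/\ell\}\le C\Lambda\delta$. ∎
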